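\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{fact}[definition]{Fact}
\newtheorem{construction}[definition]{Construction}

\begin{document}

\title{Optimal Max-Min Share Allocations of Chores and Restricted Assignment\\ Are NP-Hard to Approximate Below $21/13$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal Max-min Share (MmS) allocation attains the best multiple of the agents' MmS guarantees that an instance permits. Aziz, Rauchecker, Schryen and Walsh gave an approximation scheme for a fixed number of agents by way of parallel machine scheduling. We show that, when the number of agents is part of the input, the problem for additive chores is NP-hard to approximate within any constant factor below $21/13$. The reason is a new lower bound for scheduling. Even in the restricted assignment case, and with job sizes in $\{1,2,3,5,8,13\}$, it is NP-hard to distinguish makespan at most $13$ from makespan at least $21$. This improves on the NP-hardness factor $3/2$ of Lenstra, Shmoys and Tardos. As an intermediate result, we prove hardness below $8/5$ even for algorithms that may reject a small constant fraction of the jobs. We also identify ranges of the optimal MmS ratio, $[13/21,1)$ for chores and $(1,2]$ for goods, in which the MmS guarantees can be approached in polynomial time but are NP-hard to surpass.
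\end{abstract}

\section{Introduction}

Suppose that indivisible items are to be divided among $N$ agents with additive utilities. The \emph{Max-min Share (MmS) guarantee} of an agent is the utility she can secure by splitting the items into $N$ bundles and receiving the worst one~\cite{Budish}. These guarantees cannot always be met simultaneously, either for goods~\cite{PW} or for chores~\cite{ARSW}. In other instances they are far too modest, because agents with different tastes can all do much better.

Aziz, Rauchecker, Schryen and Walsh~\cite{ARSW} addressed both shortcomings with \emph{optimal MmS allocations}, which give every agent the best common multiple $\lambda^I$ of her guarantee that the instance $I$ allows. They obtained a polynomial-time approximation scheme (PTAS) for each fixed $N$. For chores, their method divides each agent's costs by her share and then minimizes the makespan on unrelated machines, the problem $R/C_{\max}$.

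This paper asks what can be achieved when $N$ is not fixed. The question leads to a classical gap in scheduling. Lenstra, Shmoys and Tardos~\cite{LST} gave a $2$-approximation for $R/C_{\max}$ and proved NP-hardness below $3/2$. Narrowing this gap is one of the ten open problems of Schuurman and Woeginger~\cite{SW}. To our knowledge, $3/2$ is still the largest published NP-hardness factor. The same holds for \emph{restricted assignment}, the special case in which each job has a single size and a set of eligible machines.

\paragraph{Contributions}
Our main result is that restricted assignment is NP-hard to approximate within any constant factor below $21/13\approx1.615$ (Theorem~\ref{thm:main}). The bound applies even to estimating the optimal makespan. It carries over to $R/C_{\max}$ and to optimal MmS allocations of chores (Theorem~\ref{thm:chores}). The reduction is deterministic and runs in polynomial time, so it also excludes quasi-polynomial-time approximations unless all of NP has quasi-polynomial-time algorithms.

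The main tool is a construction that turns a gap between makespans $p$ and $q$ into a gap between $p+q$ and $p+2q$, provided that the original instance tolerates certain faults. We apply it twice:
\[
(2,3)\ \longrightarrow\ (5,8)\ \longrightarrow\ (13,21).
\]
The second application needs a gap that survives the rejection of a constant fraction of the jobs. We prove such a gap for $5$ versus $8$ (Theorem~\ref{thm:robust}) by distributing a formula over many pieces of constant size, each of which tolerates faults locally.

Finally, we combine lower bounds with known algorithms. If an instance of chores is promised to have $\lambda^I\le\lambda$, for a fixed $\lambda\in[13/21,1)$, then ratio $1+\varepsilon$ is attainable in polynomial time, and any ratio below $1$ is NP-hard to attain. The analogous statement holds for goods with $\lambda\in(1,2]$ (Corollary~\ref{cor:tight}).

\section{Related Work}

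Most work on MmS concerns ratios that hold for every instance. Lin, Liu, Tao, Wu and Zhang~\cite{Lin} recently showed that these ratios tend to $1$ as $N$ grows, for both goods and chores. Feige and Grinberg~\cite{FG} obtained this independently for goods. Less is known about the ratio of a given instance. Gupta and Seetharaman~\cite{GS} proved that deciding the existence of an MmS allocation is $\Delta_2^P$-complete, and that the optimal MmS ratio for goods has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$.

For restricted assignment, Svensson~\cite{Svensson} showed that the optimal makespan can be estimated within a factor below $2$. Jansen and Rohwedder~\cite{JR} improved the factor to $11/6+\varepsilon$. Davies, Guruswami and Ren~\cite{DGR} studied how the rejection of jobs affects the approximability of the makespan.

Bamas et al.~\cite{Bamas} reduced max-min allocation of goods to $R/C_{\max}$. A recent preprint~\cite{Barriers} excludes polynomial-time $(2-\varepsilon)$-approximations for general $R/C_{\max}$ under an exponential-time hypothesis. That factor is larger than ours. However, it rests on a stronger assumption than $\mathrm{P}\ne\mathrm{NP}$, and by~\cite{JR} a gap of that size cannot be hard for restricted assignment.

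Several of our ingredients are borrowed. The encoding of a formula by jobs of sizes $1$ and $2$ follows Ebenlendr, Kr\v{c}\'al and Sgall~\cite{EKS}, who also used paths of jobs with alternating sizes in an integrality gap example. Our tests adapt the multi-prover argument of Feige~\cite{Feige}. Amplifying a gap with expanders is a standard technique~\cite{AFWZ}, as is replication for fault tolerance.

\section{Definitions}

Let $\Pi_N(\mathcal M)$ denote the set of partitions of a set $\mathcal M$ into $N$ possibly empty bundles.

\begin{definition}
An \textbf{allocation instance} $I=(\mathcal M,[N],(v_i)_{i\in[N]})$ consists of items, agents and additive utility functions. The items are \textbf{goods} if all utilities are non-negative and \textbf{chores} if all are non-positive. The \textbf{MmS guarantee} of agent $i$ is
\[
MmS_i:=\max_{(S_1,\dots,S_N)\in\Pi_N(\mathcal M)}\ \min_{j\in[N]}v_i(S_j).
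\]
For an allocation $S\in\Pi_N(\mathcal M)$, consider the numbers $\lambda\ge0$ with $v_i(S_i)\ge\lambda\cdot MmS_i$ for all $i$. The \textbf{ratio} of $S$ is their supremum for goods and their minimum for chores. The \textbf{optimal MmS ratio} $\lambda^I$ is the largest ratio of an allocation for goods and the smallest for chores.
\end{definition}

For chores we call $-v_i$ the \emph{cost} function and $-MmS_i$ the \emph{share} of agent $i$.

\begin{definition}
A \textbf{scheduling instance} consists of machines and jobs. Each job has a positive integer size and a non-empty set of eligible machines. A \textbf{partial schedule} assigns some jobs to eligible machines and \textbf{rejects} the others. A \textbf{schedule} rejects no job. The \textbf{load} of a machine is the total size of its jobs, and the \textbf{makespan} is the largest load.
\end{definition}

All our scheduling instances are thus instances of restricted assignment. The lower bounds for them use three standard results.

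\begin{fact}[PCP theorem~\cite{ALMSS}, in the form of~\cite{Feige}]\label{fact:pcp}
There is a constant $\eta>0$ with the following property. Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.
\end{fact}

We call these \emph{yes-formulas} and \emph{no-formulas}.

\begin{fact}[Parallel repetition~\cite{Raz}; see~\cite{Feige}]\label{fact:raz}
For each fixed $\varepsilon>0$, such a formula $\Phi$ can be transformed in polynomial time into a biregular bipartite graph $(U,V,E)$, label sets $\Sigma,\Sigma'$, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. The degrees are positive, and both they and the label sets depend only on $\varepsilon$. Labellings $A:U\to\Sigma$ and $B:V\to\Sigma'$ satisfy $e=(u,v)$ if $\pi_e(A(u))=B(v)$. If $\Phi$ is a yes-formula, some pair of labellings satisfies all edges. If $\Phi$ is a no-formula, no pair satisfies more than an $\varepsilon$ fraction.
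\end{fact}

\begin{fact}[Expanders; see~\cite{HLW}]\label{fact:exp}
For all $\delta,\eta>0$ there is an integer $D$ with the following property. For every $n$, one can construct in time polynomial in $n$ a $D$-regular bipartite multigraph with $n$ vertices on each side, in which every set of at least $\delta n$ left vertices has more than $(1-\eta)n$ neighbours.
\end{fact}

\section{Lifting a Gap}

Suppose that it is hard to tell makespan $p$ from makespan $q$. We add to each machine either a \emph{light} job of size $q$ or a \emph{heavy} job of size $p+q$. With target makespan $p+q$, a machine with a light job keeps its original capacity $p$, while a machine with a heavy job becomes unusable. With makespan below $p+2q$, a machine with a heavy job has less than $q$ left.

We therefore want few machines to receive heavy jobs in the yes case, and entire groups of machines to receive them in the no case. This section arranges that.

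\subsection{Test Systems}

\begin{definition}
A \textbf{$k$-test system} consists of a set $U$ of \textbf{selectors}, a set $\Sigma$ of labels, and a list of tests. An \textbf{option} is a pair $(u,a)\in U\times\Sigma$, and a \textbf{test} is a $k$-tuple of options. Under a labelling $A:U\to\Sigma$, the option $(u,a)$ is \textbf{active} if $A(u)=a$. A test is \textbf{full} if all its entries are active.
\end{definition}

\begin{lemma}\label{lem:tests}
For each $k\ge2$ there are constants $\delta=\delta(k)\in(0,1)$ and $\Delta=\Delta(k)\ge1$, and a polynomial-time map from formulas $\Phi$ to $k$-test systems, with the following properties. Here $H$ is the number of tests.
\begin{enumerate}
\item Each selector occurs in at most $\Delta$ tests.
\item If $\Phi$ is a yes-formula, then under some labelling each test has at most one active entry.
\item If $\Phi$ is a no-formula, then $0<|U||\Sigma|\le\Delta H$, and every labelling makes at least $2\delta H$ tests full.
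\end{enumerate}
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:raz} with $\varepsilon=1/k^2$. Let $d_U$ and $d$ be the degrees in $U$ and $V$. Consider every choice of a vertex $v\in V$, edges $e_1=(u_1,v),\dots,e_k=(u_k,v)$ with repetition allowed, and labels $a_1,\dots,a_k$ such that the values $\pi_{e_t}(a_t)$ are pairwise distinct. For each choice, include the test $((u_1,a_1),\dots,(u_k,a_k))$. Put
\[
\Delta:=2d_Ud^k|\Sigma|^k,\qquad \delta:=\frac1{4|\Sigma|^k}.
\]
The first property is immediate. For the second, let $A,B$ satisfy all edges. Every active entry of a test at $v$ projects to $B(v)$, so there is at most one.

Now let $\Phi$ be a no-formula and let $A$ be any labelling. Let $f_v(c)$ be the fraction of edges $e=(u,v)$ at $v$ with $\pi_e(A(u))=c$. Labelling each $v$ by a maximizer of $f_v$ shows that $\max_cf_v(c)$ has average at most $\varepsilon$ over $v$.

Choose $v$ uniformly, and then choose $k$ edges at $v$ uniformly and independently. Two given ones have the same projected label with probability
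\[
\mathbb E_v\sum_cf_v(c)^2\le\mathbb E_v\max_cf_v(c)\le\varepsilon.
\]
Hence all $k$ projected labels are distinct with probability at least $1-\binom k2\varepsilon\ge\frac12$. So at least $|V|d^k/2$ tests are full. As $H\le|V|d^k|\Sigma|^k$, this is at least $2\delta H$. It also follows that $H\ge|E|/2\ge|U|/2$, which gives $|U||\Sigma|\le\Delta H$.
\end{proof}

\subsection{The Construction}

The instance to be lifted must be able to do without the few machines that receive heavy jobs in the yes case. We give it spare machines for this purpose, and we require that they do not help too much in the no case.

\begin{definition}\label{def:coloured}
A \textbf{$k$-coloured instance} is a scheduling instance whose machines are divided into \textbf{main} and \textbf{spare} machines. Every job has an eligible main machine. The main machines are partitioned into \textbf{regions}, and each has a colour in $[k]$. A job is \textbf{internal} to a set $X$ of regions if all its eligible main machines lie in regions of $X$.
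\begin{enumerate}
\item The instance is \textbf{$p$-resilient} if, for every choice of one colour in each region, some schedule of makespan at most $p$ leaves empty every main machine that has the chosen colour of its region.
\item The instance is \textbf{$(q,\delta)$-blocked} if the following holds for every set $X$ containing at least a $\delta$ fraction of the regions. The jobs internal to $X$ cannot be assigned to eligible machines so that each main machine has load less than $q$ and each spare machine has at most $20$ jobs.
\end{enumerate}
\end{definition}

The number $20$ suffices because we only need to exclude makespans below $21$.

\begin{construction}\label{con:lift}
The input consists of positive integers $p,q$, a $k$-coloured instance $J$ with $R$ regions, and a $k$-test system with $H$ tests. The output is the following scheduling instance $J^*$.
\begin{enumerate}
\item Take $H$ disjoint copies of $J$ and $R$ disjoint copies of the test system. For $h\in[H]$ and $r\in[R]$, pair region $r$ of copy $h$ of $J$ with test $h$ of copy $r$ of the test system.
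\item \textbf{Attach} each main machine of colour $t$ to the option in entry $t$ of the test paired with its region.
\item For each option, let $C_1,\dots,C_L$ be the machines attached to it, where $L=0$ is allowed. Add new machines $B_0,\dots,B_L$. For each $s\in[L]$, add a heavy job of size $p+q$ eligible on $B_{s-1}$ and $C_s$, and a light job of size $q$ eligible on $C_s$ and $B_s$. These machines and jobs form the \textbf{chain} of the option.
\item For each selector, add a \textbf{selector job} of size $p+q$, eligible on the machine $B_0$ of each of its options.
\end{enumerate}
\end{construction}

Each main machine lies on exactly one chain. Table~\ref{tab:chain} shows the two intended placements of a chain.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Option & Selector job & Heavy job $s$ & Light job $s$\\
\midrule
inactive & on another chain & $B_{s-1}$ & $C_s$\\
active & $B_0$ & $C_s$ & $B_s$\\
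\bottomrule
\end{tabular}
\caption{In either placement, each machine receives at most one of these jobs.}
\label{tab:chain}
\end{table}

\begin{lemma}\label{lem:chain}
Consider a partial schedule of $J^*$ with makespan less than $p+2q$. If a selector job is on the machine $B_0$ of a chain, and no job of that chain is rejected, then each of $C_1,\dots,C_L$ holds a heavy job.
\end{lemma}

\begin{proof}
A job of size $p+q$ cannot share a machine with another job of size at least $q$. Suppose that $B_{s-1}$ holds the selector job or a light job, as is the case for $s=1$. Then heavy job $s$ is on $C_s$, and hence light job $s$ is on $B_s$. The claim follows by induction.
\end{proof}

\begin{proposition}\label{prop:lift}
Let $p+2q\le21$, and let $J$ be a $k$-coloured instance with $m$ machines and $R$ regions. Let $J^*$ be obtained from $J$ and the test system of Lemma~\ref{lem:tests} for $\Phi$, with parameters $\delta,\Delta,H$.
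\begin{enumerate}
\item If $\Phi$ is a yes-formula and $J$ is $p$-resilient, then $J^*$ has a schedule of makespan at most $p+q$.
\item If $\Phi$ is a no-formula and $J$ is $(q,\delta)$-blocked, then every partial schedule of $J^*$ with makespan less than $p+2q$ rejects more than $\delta HR/\Delta$ jobs. In this case $J^*$ has at most $H(2m+\Delta R)$ machines.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, use the labelling of Lemma~\ref{lem:tests}(2) in every copy of the test system, and place the new jobs as in Table~\ref{tab:chain}. In each region, the main machines that receive heavy jobs all have the same colour. By resilience, each copy of $J$ can be scheduled with makespan at most $p$ without using these machines. They then have load $p+q$. The other main machines have load at most $q+p$, spare machines at most $p$, and new machines at most $p+q$.

For the second claim, suppose that a partial schedule of makespan less than $p+2q$ rejects $z\le\delta HR/\Delta$ jobs. Label each selector according to the chain that holds its selector job, or arbitrarily if that job is rejected. By Lemma~\ref{lem:tests}(3), at least $2\delta HR$ of the $HR$ regions are paired with full tests.

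We discard some regions. If a selector job, or a job on one of a selector's chains, is rejected, discard every region paired with a test containing that selector. If a job of a copy of $J$ is rejected, discard the region of one of its eligible main machines. This discards at most $\Delta z\le\delta HR$ regions. Hence some copy of $J$ has a set $X$ of at least $\delta R$ regions that are paired with full tests and are not discarded.

By Lemma~\ref{lem:chain}, every main machine in $X$ holds a heavy job. Its load from jobs of $J$ is therefore less than $q$. Each spare machine has load at most $20$, so it holds at most $20$ jobs. No job internal to $X$ is rejected, since such a job would have caused a region of $X$ to be discarded. This contradicts the assumption that $J$ is blocked.

Finally, the copies of $J$ have $Hm$ machines. The chains add one machine per main machine and one per option, which is at most $Hm+R|U||\Sigma|\le Hm+\Delta HR$ in total.
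\end{proof}

\section{Hardness Below $8/5$ with Rejections}

Proposition~\ref{prop:lift} forces a number of rejections proportional to the number of regions. To make this a constant fraction of the jobs, we need regions of constant size.

The order of the constants is the difficulty. The density $\delta$ depends on the number $k$ of colours, and the regions must be large in terms of $\delta$. We must therefore fix $k$ without reference to the size of a region. We do so by cutting each region into blocks of absolutely bounded size, each with its own spare machine.

\begin{proposition}\label{prop:base}
Let $k_0:=6\cdot141^3$. For every $\delta\in(0,1)$ there are a constant $C$ and a polynomial-time map from formulas $\Phi$ to $k_0$-coloured instances $J$ with job sizes in $\{1,2\}$ such that:
\begin{enumerate}
\item $J$ has at most $CR$ machines, where $R$ is its number of regions.
\item If $\Phi$ is a yes-formula, then $J$ is $2$-resilient.
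\item If $\Phi$ is a no-formula, then $J$ is $(3,\delta)$-blocked.
\end{enumerate}
\end{proposition}

We first distribute the formula over regions.

\begin{lemma}\label{lem:regions}
For every $\delta\in(0,1)$ there are a constant $C'$ and a polynomial-time map from formulas $\Phi$ to Boolean constraint systems $\Psi$ such that:
\begin{enumerate}
\item Each constraint is a clause on three distinct variables or an equality between two distinct variables. Each variable occurs in at least one and at most three constraints.
\item The variables are partitioned into regions of at most $C'$ variables each.
\item If $\Phi$ is a yes-formula, then $\Psi$ is satisfiable.
\item If $\Phi$ is a no-formula and $X$ contains at least a $\delta$ fraction of the regions, then the constraints whose variables all lie in $X$ are unsatisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ have $n$ clauses. Take the graph of Fact~\ref{fact:exp}, with regions on the left and clauses on the right. Region $r$ receives a copy $x^r$ of every variable $x$ in a neighbouring clause, and each neighbouring clause is imposed on these copies. Whenever two regions $r\ne r'$ both have a copy of $x$, impose $x^r=x^{r'}$. Each region now has at most $3D$ variables, each occurring in at most $5D+5$ constraints.

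Next, replace each variable by a sequence of fresh variables in the same region, one for each of its occurrences, and impose equality between consecutive members. This gives the first two properties with $C':=3D(5D+5)$. The third is clear.

For the fourth, suppose that the constraints within $X$ are satisfied. The equalities give a common value to all copies in $X$ of any variable of $\Phi$. These values satisfy every clause adjacent to $X$. There are more than $(1-\eta)n$ such clauses, so $\Phi$ is not a no-formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Take $\Psi$ from Lemma~\ref{lem:regions} and put $w:=141$.

\emph{Replicas.} Replace every variable $y$ of $\Psi$ by $w$ \emph{replicas}. Impose each constraint of $\Psi$ on every possible choice of one replica for each of its variables. Write each resulting equality as two clauses. A replica occurs in $w^2$ clauses for each original clause containing its variable, and in $2w$ clauses for each original equality. It therefore occurs in at least $2$ and at most $3w^2$ clauses.

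\emph{Atoms.} Replace a replica with $t$ occurrences by variables $z_1,\dots,z_t$, one per occurrence, which we call its \emph{atoms}. Add the \emph{cycle clauses} $\neg z_i\vee z_{i+1}$, with indices modulo $t$. They hold exactly when all atoms of the replica are equal. Each literal now occurs in at most two clauses.

\emph{Machines and jobs.} There is a main machine for each literal of each atom. Each atom has a job of size $2$, eligible on its two literals. Each clause has a job of size $1$, eligible on its literals.

The main machines arising from one variable $y$ of $\Psi$ form the \emph{block} of $y$, and they belong to the region of $y$. A block has at most $6w^3=k_0$ machines, and we give them distinct colours. For each block we add one spare machine. A job is eligible on this spare machine if it is eligible on some main machine of the block. The first property holds with $C:=(k_0+1)C'$.

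\emph{Resilience.} Suppose that $\Psi$ is satisfiable, and give every atom the value of its variable. Put each atom job on its false literal and each clause job on a true literal. The makespan is at most $2$. Given a colour for each region, each block has at most one machine of that colour. Move the jobs of this machine to the spare machine of the block. The makespan remains at most $2$.

\emph{Blocking.} Let $\Phi$ be a no-formula, and let $X$ contain at least a $\delta$ fraction of the regions. Suppose that the jobs internal to $X$ are assigned with load at most $2$ on each main machine and with at most $20$ jobs on each spare machine. Say that a job \emph{touches} a replica if it is eligible on a literal of one of its atoms.

Fix a variable $y$ in a region of $X$. It shares constraints of $\Psi$ with at most six other variables. A job touching a replica of $y$ can only use the spare machine of $y$ or of one of these variables. Thus at most $7\cdot20=140$ jobs that touch replicas of $y$ are on spare machines. Each touches only one replica of $y$, because the variables of a constraint are distinct. Since $w=141$, some replica $y^*$ of $y$ is touched by no job on a spare machine. Choose such a replica for every variable in $X$.

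The job of each atom of a chosen replica is internal to $X$, so it lies on one of its two literals. Declare that literal false. Its machine has load $2$ and holds no other job.

Now consider a clause all of whose atoms belong to chosen replicas. Its job is internal to $X$ and lies on a main machine, which must be a true literal. All such clauses are therefore satisfied. The cycle clauses give each $y^*$ a single value. Every constraint of $\Psi$ within $X$ was imposed on the chosen replicas of its variables, so these values satisfy it. This contradicts Lemma~\ref{lem:regions}(4).
\end{proof}

\begin{theorem}\label{thm:robust}
There are a constant $\gamma\in(0,1)$ and a polynomial-time map from formulas to scheduling instances with job sizes in $\{1,2,3,5\}$ such that the following holds, where $m$ is the number of machines.
\begin{enumerate}
\item For a yes-formula, there is a schedule of makespan at most $5$.
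\item For a no-formula, every partial schedule of makespan less than $8$ rejects more than $\gamma m$ jobs.
\end{enumerate}
In particular, it is NP-hard to distinguish these two cases.
\end{theorem}

\begin{proof}
Take $\delta=\delta(k_0)$ and $\Delta=\Delta(k_0)$ from Lemma~\ref{lem:tests}. Then take $J$ and $C$ from Proposition~\ref{prop:base} for this $\delta$. Apply Construction~\ref{con:lift} with $(p,q)=(2,3)$, using the same formula for $J$ and for the test system. The new jobs have sizes $3$ and $5$.

The first claim is Proposition~\ref{prop:lift}(1). For a no-formula, Proposition~\ref{prop:lift}(2) gives more than $\delta HR/\Delta$ rejections and $m\le(2C+\Delta)HR$. So the second claim holds with $\gamma:=\delta/(\Delta(2C+\Delta))$.
\end{proof}

An instance of makespan at most $5$ has at most $5m$ jobs. Hence it is NP-hard to achieve makespan below $8$ on such instances even if a $\gamma/5$ fraction of the jobs may be rejected.

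\section{Hardness Below $21/13$}

The tolerance for rejections in Theorem~\ref{thm:robust} lets us add spare machines and lift the gap once more. This time a single region suffices.

\begin{theorem}\label{thm:main}
For restricted assignment with job sizes in $\{1,2,3,5,8,13\}$, it is NP-hard to distinguish instances with optimal makespan at most $13$ from instances with optimal makespan at least $21$. Consequently, restricted assignment and $R/C_{\max}$ are NP-hard to approximate within any constant factor below $21/13$.
\end{theorem}

\begin{proof}
Given a formula $\Phi$, let $J_0$ be the instance of Theorem~\ref{thm:robust}, with $m_0$ machines. Put $k:=\lceil20/\gamma\rceil$. We form a $k$-coloured instance $J$ with one region from $k$ disjoint copies of $J_0$. The machines of copy $t$ are main machines of colour $t$. We add $m_0$ spare machines, on which all jobs are eligible.

If $\Phi$ is a yes-formula, then $J$ is $5$-resilient. Indeed, every copy can be scheduled with makespan at most $5$, and the schedule of any one copy can be moved to the spare machines.

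If $\Phi$ is a no-formula, then $J$ is $(8,\delta(k))$-blocked. The only set $X$ to consider consists of the single region, and every job is internal to it. Suppose that all jobs are assigned with load less than $8$ on each main machine and at most $20$ jobs on each spare machine. Some copy has at most $20m_0/k\le\gamma m_0$ of its jobs on spare machines. Rejecting these jobs gives a partial schedule of $J_0$ that contradicts Theorem~\ref{thm:robust}.

Apply Construction~\ref{con:lift} with $(p,q)=(5,8)$ to $J$ and the $k$-test system for $\Phi$. Since $k$ is a constant, this takes polynomial time. The new jobs have sizes $8$ and $13$. By Proposition~\ref{prop:lift}, a yes-formula gives makespan at most $13$. For a no-formula, every partial schedule of makespan less than $21$ rejects a job, so the optimal makespan is at least $21$.
\end{proof}

\section{Optimal MmS Fairness for Any Number of Agents}

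We now return to fair division. We first record what follows from known algorithms.

\begin{proposition}\label{prop:upper}
For each fixed $\varepsilon\in(0,1)$, and with $N$ part of the input, one can compute in polynomial time
\begin{enumerate}
\item an allocation of chores with ratio at most $(1+\varepsilon)\min\{2\lambda^I,\max\{1,\lambda^I\}\}$;
\item an allocation of goods with ratio at least $(1-\varepsilon)\min\{1,\lambda^I\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lin et al.~\cite{Lin} compute in polynomial time allocations of ratio at most $1+\varepsilon$ for chores and at least $1-\varepsilon$ for goods, provided that $N$ exceeds a constant depending on $\varepsilon$. Below this constant, the PTAS of~\cite{ARSW} gives ratios at most $(1+\varepsilon)\lambda^I$ and at least $(1-\varepsilon)\lambda^I$, respectively.

It remains to add the bound $2\lambda^I$ for chores. If an agent has share zero, give her everything. Otherwise, estimate the shares within a factor $1+\varepsilon$ and divide the costs by these estimates, as in~\cite{ARSW}. The $2$-approximation of~\cite{LST} then gives ratio at most $2(1+\varepsilon)\lambda^I$. Selecting the better of the two allocations according to the estimated shares loses at most another factor $1+\varepsilon$. Rescaling $\varepsilon$ completes the proof.
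\end{proof}

To transfer a scheduling gap in the other direction, we must ensure that division by the shares preserves it. We do this by making all shares equal.

\begin{theorem}\label{thm:chores}
For every fixed rational $\lambda\in(0,1)$, it is NP-hard to distinguish instances of chores with $\lambda^I\le\lambda$ from those with
\[
\lambda^I\ge\min\left\{1,\tfrac{21}{13}\lambda\right\}.
\]
In particular, when $N$ is part of the input, optimal MmS allocations of chores are NP-hard to approximate within any constant factor below $21/13$.
\end{theorem}

\begin{proof}
Take two disjoint copies of an instance from Theorem~\ref{thm:main}, so that every machine is ineligible for some job. The jobs become the chores, and each machine becomes an agent. A job of size $s$ costs this agent $\lambda s/13<1$ if it is eligible on her machine, and $1$ otherwise. For each job, add a further agent to whom every chore costs $1$.

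There are at least as many agents as chores, so each agent's share is her largest cost for a single chore, namely $1$. A schedule of makespan $T$ is thus an allocation of ratio $\lambda T/13$. Every allocation that is not a schedule has ratio at least $1$. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

For goods we use the result of Bez\'akov\'a and Dani~\cite{BD} that, for non-negative integer utilities, it is NP-hard to decide whether every agent can receive utility at least $2$.

\begin{proposition}\label{prop:goods}
It is NP-hard to distinguish instances of goods with $\lambda^I\ge2$ from those with $\lambda^I\le1$.
\end{proposition}

\begin{proof}
Take an instance of the problem just stated, with $a\ge1$ agents and $b$ items, and truncate the utilities of single items at $2$. Put $d:=a+2b$. Add $d$ agents and $2d$ items called \emph{tokens}, so that $N=a+d$. Each new agent values every token at $1$ and the original items at $0$. Each original agent values a fixed set of $N$ tokens at $1$ and the other tokens at $0$.

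Since $N\le2d<2N$ and $2b<N$, every agent has at least $N$ items of positive utility and total utility less than $2N$. Utilities are integers, so all MmS guarantees equal $1$. Hence $\lambda^I\ge2$ if everyone can receive utility at least $2$, and $\lambda^I\le1$ otherwise. Giving utility at least $2$ to all new agents is possible and uses all the tokens. So the first case occurs exactly when the original instance has a positive answer.
\end{proof}

In both reductions the guarantees are known, so the ratio of a proposed allocation can be checked in polynomial time. Together with Proposition~\ref{prop:upper}, this gives matching bounds.

\begin{corollary}\label{cor:tight}
Let $N$ be part of the input and fix $\varepsilon>0$.
\begin{enumerate}
\item Fix $\lambda\in[13/21,1)$. For chores with the promise $\lambda^I\le\lambda$, an allocation of ratio at most $1+\varepsilon$ can be found in polynomial time, and finding one of ratio below $1$ is NP-hard.
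\item Fix $\lambda\in(1,2]$. For goods with the promise $\lambda^I\ge\lambda$, an allocation of ratio at least $1-\varepsilon$ can be found in polynomial time, and finding one of ratio above $1$ is NP-hard.
\end{enumerate}
\end{corollary}

\section{Conclusions}

We raised the NP-hardness factor for makespan minimization from $3/2$ to $21/13$, already for restricted assignment, and obtained the same factor for optimal MmS allocations of chores. Unless $\mathrm{P}=\mathrm{NP}$, the approximation threshold for the latter problem lies between $21/13$ and $2$.

Iterating the map $(p,q)\mapsto(p+q,p+2q)$ would give factors tending to the golden ratio. Our proof does not support a third step. The chains in Theorem~\ref{thm:main} have unbounded length and a single rejection breaks a chain, so those instances lack the tolerance provided by Theorem~\ref{thm:robust}. Whether this obstacle can be overcome is open.

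For goods, our method does not improve on the known NP-hardness factor $2$. It relies on one job forcing another off a machine, whereas an agent who receives an additional good is never forced to give one up.

\end{document}
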